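\documentclass[12pt]{article}
\usepackage[top=2cm,left=2cm,bottom=3cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\T}{\mathbb T}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lc}{lc}
\begin{document}

\title{Hankel Polynomials of a Noisy Table:\\
a Deterministic Law for the Poles of Rational Interpolants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the rational interpolant, of any type, for a table $y_j=f_j+\sigma_j\eta_j$ at $N$ distinct complex nodes. The values $f_j$ and the noise levels $\sigma_j>0$ are arbitrary. The errors $\eta_j$ are independent, or a unitary mixture of independent variables, with bounded densities and bounded first absolute moments. We prove that the poles obey a deterministic law, given by an explicit Christoffel-type function of the noiseless table. It predicts their smooth counting statistics with mean error $O(\log N)$, uniformly in the $f_j$ and $\sigma_j$. We evaluate the law in three cases. For bounded data at equidistant nodes, with a constant noise level that is not exponentially small, the poles follow an arctic circle. For a polynomial table with systematic errors, we bound from both sides the size at which an error attracts a zero of the Hankel error locator; the exponential rates agree for equidistant nodes, a constant noise level and locators of order $o(N/\log N)$. For Pad\'e approximants of a Markov function with positive density on an interval in $[-1,1]$, under exponentially small noise, we find the limit distribution of the poles and the exact order at which spurious poles appear.

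\textbf{Keywords:} rational interpolation, Hankel polynomials, noise, spurious poles, error correction, Pad\'e approximation

\textbf{MSC 2020:} 41A20, 41A21, 30C15, 60B20, 42C05
\end{abstract}

\section{Introduction}

This paper describes where the zeros of a \textbf{Hankel polynomial} lie when the table that generates it is contaminated with noise. Let $x_1,\dots,x_N$ be distinct complex nodes, $y_1,\dots,y_N$ the values at them, and $W(x)=\prod_j(x-x_j)$. Following Jacobi \cite{Jacobi}, put
\begin{equation}
\tau_k=\sum_{j=1}^N\frac{y_jx_j^k}{W'(x_j)},\qquad
\mathcal H_m(x;\{\tau\})=
\begin{vmatrix}
\tau_0&\tau_1&\dots&\tau_m\\
\vdots&\vdots&&\vdots\\
\tau_{m-1}&\tau_m&\dots&\tau_{2m-1}\\
1&x&\dots&x^m
\end{vmatrix}
=H_mx^m+\dots
\label{hankel}
\end{equation}
Uteshev and Baravy \cite{UB} develop two uses of this polynomial. It is the denominator of the \textbf{rational interpolant} with numerator degree $N-1-m$ and denominator degree $m$. It is also an \textbf{error locator}: if the table comes from a polynomial of low degree and $m$ values are wrong, then its zeros are the wrong nodes. Both statements concern exact data, and \cite{UB} ends by asking how systematic errors can be told from non-systematic ones. To answer this by means of $\mathcal H_m$, one has to know what small random errors in \emph{all} the values do to its zeros.

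The poles created by noise have been observed since Froissart's experiments with Pad\'e approximants \cite{Froissart}. Gilewicz and Pindor \cite{GP} and, for interpolation, Fournier and Pindor \cite{FP} analysed approximants of a fixed order to rational functions under small noise. Drma\v c and Peherstorfer \cite{DP} bound the error of an interpolant when the noise is a small perturbation. For high orders there is the numerical study of Bessis and Perotti \cite{BP}. Dostoglou and Valettas \cite{DV} proved clustering theorems for Pad\'e approximants of a random series when one degree is much larger than the other. Costin, Dunne and Meynig \cite{CDM} considered a function with branch points plus noise and found the order at which the approximants break down. They derive it from the coefficients of a conformal re-expansion of the noisy series, and observe numerically that arcs of spurious poles appear at that order. Derevyagin and Meynig \cite{DM} report similar experiments for interpolation. We know of no earlier description of the poles that covers general nodes, degrees and data.

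Section~\ref{Sdet} fixes the assumptions on the noise and bounds the inverse of a noisy Hankel matrix. Section~\ref{Smain} contains the main result. Let $y_j=f_j+\sigma_j\eta_j$, where the $f_j$ and $\sigma_j>0$ are arbitrary and the random errors $\eta_j$ satisfy Assumption~A below, with parameter $\kappa$. From the $x_j$, $f_j$ and $\sigma_j$ we build a non-random function $\Psi$, at the cost of two matrix inversions, and prove that the monic denominator $q=\mathcal H_m/H_m$ satisfies
$$
\Ex\,\bigl|\log|q(z)|-\log\Psi(z)\bigr|\le30\log(\kappa N)+\log\frac{\max_j|z-x_j|}{\min_j|z-x_j|}
$$
at every point $z$ other than a node. The $m$ poles therefore follow the measure $\frac1{2\pi}\Delta\log\Psi$ with a logarithmic error. Neither the spacing of the nodes nor the signal-to-noise ratio is restricted. This one formula covers the poles due to the function, those due to systematic errors and those due to noise.

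The remaining sections evaluate $\Psi$. In Section~\ref{Snoise} the signal is at most subexponentially larger than the noise. For real nodes the poles then follow the zeros of discrete orthogonal polynomials, and for equidistant nodes with a constant noise level they exhibit an \textbf{arctic circle}. Section~\ref{Ssyst} returns to the question of \cite{UB} and gives thresholds above which a systematic error is located and below which the errors are invisible. Section~\ref{Spade} treats Markov functions. For Pad\'e approximants of such a function, with positive density on an interval, it proves that the order predicted in \cite{CDM} is exactly the one at which spurious poles appear, and it identifies the distribution of the poles beyond that order.

\medskip
\textbf{Remark 1.1.} The tools have classical sources. Averaging over one random parameter goes back to Wegner \cite{Wegner}, and its use for condition numbers to smoothed analysis \cite{SST}. The comparison of $q$ with an extremal polynomial follows C\'ea's lemma \cite{Cea}. Deterministic equivalents for the logarithm of a noisy determinant are known for unstructured matrix noise \cite{VZ}; a Hankel matrix has far fewer random parameters. We do not optimize constants or exponents.

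\section{The Hankel Determinants with Random Generators}\label{Sdet}

Throughout, $1\le m\le N-1$. We write $\Pp_k$ for the space of complex polynomials of degree at most $k$, and $\lc h$ for the coefficient of $x^m$ in $h\in\Pp_m$.

\medskip
\textbf{Assumption A.} The vector of errors is $\eta=U\xi$, where $U$ is a fixed unitary matrix and $\xi_1,\dots,\xi_N$ are independent real or complex random variables. For some $\kappa\ge1$,
$$
\Ex|\xi_k|\le\kappa,\qquad \Pb(|\xi_k-a|\le r)\le\kappa r\quad\mbox{for all } k,\ a\in\mathbb C,\ r>0 .
$$

The main case is $U=I$; the matrix $U$ is needed only for Pad\'e approximants. Any real or complex variable with a bounded density and a finite mean satisfies these inequalities for some $\kappa$. In all limit statements $\kappa$ is fixed. Since the $\xi_k$ have no atoms, a nonzero polynomial in them is almost surely nonzero. Also,
\begin{equation}
\Pb\bigl(\max_j|\eta_j|>t\bigr)\le\Pb\Bigl(\sum_k|\xi_k|>t\Bigr)\le\kappa N/t .
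\label{noisebound}
\end{equation}

\begin{lemma}\label{Llog}
Let $\Phi$ be a nonzero polynomial in $\xi_1,\dots,\xi_N$ of degree at most $m$ in $\xi_k$. Then
$\Pb(|\partial\Phi/\partial\xi_k|>s|\Phi|)\le\kappa m^2/s$ for every $s>0$.
\end{lemma}

\textbf{Proof.} Fix the other variables. Almost surely $\Phi$ becomes a nonzero polynomial in $\xi_k$ with at most $m$ zeros $r_i$. Its logarithmic derivative $\sum_i1/(\xi_k-r_i)$ can exceed $s$ in modulus only if $|\xi_k-r_i|<m/s$ for some $i$. \qed

\begin{theorem}\label{Tinv}
Let $a_1,\dots,a_N$ be nonzero complex numbers and $\|g\|_a^2=\sum_j|a_j||g(x_j)|^2$. Let $A_0$ be any non-random symmetric bilinear form on $\Pp_{m-1}$, and put
$$
A(g,u)=A_0(g,u)+\sum_{j=1}^N\eta_ja_jg(x_j)u(x_j).
$$
Under Assumption A, the form $A$ is almost surely nondegenerate, and with probability at least $1-\kappa N^6/t$
$$
\|g\|_a\le t\max_{u\in\Pp_{m-1},\ \|u\|_a=1}|A(g,u)|\quad\mbox{for all } g\in\Pp_{m-1}.
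$$
\end{theorem}

\textbf{Proof.} Take an orthonormal basis $b_1,\dots,b_m$ for $\|\cdot\|_a$ and put $v_j=\sqrt{a_j}\,(b_1(x_j),\dots,b_m(x_j))^\top$. The matrix of the form is $A=A_0+\sum_j\eta_jv_jv_j^\top$. The $m\times N$ matrix $V$ with columns $v_j$ satisfies $VV^*=I$. We have to bound $\|A^{-1}\|$.

The polynomial $\Phi=\det A$ has total degree at most $m$. By the Cauchy--Binet formula, its part of degree $m$ is $\sum_{|J|=m}(\det V_J)^2\prod_{j\in J}\eta_j$, so $\Phi\not\equiv0$. Apply Lemma~\ref{Llog}, for every $k$, to $\Phi$ and to those $\partial\Phi/\partial\xi_l$ that are not identically zero. Outside an event of probability at most $\kappa N(N+1)m^2/s\le\kappa N^4/s$, all first derivatives of $\Phi$ in $\xi$ are bounded by $s|\Phi|$ and all second derivatives by $s^2|\Phi|$. Each $\partial/\partial\eta_j$ is a combination of the $\partial/\partial\xi_k$ whose coefficients have absolute sum at most $\sqrt N$. Hence
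\begin{equation}
\Bigl|\frac{\partial\Phi}{\partial\eta_j}\Bigr|\le\sqrt N\,s|\Phi|,\qquad
\Bigl|\frac{\partial^2\Phi}{\partial\eta_i\partial\eta_j}\Bigr|\le Ns^2|\Phi| .
\label{derivs}
\end{equation}

Put $\Gamma=V^\top A^{-1}V$. This matrix is symmetric, so for $i\ne j$
$$
\det(A+\alpha v_iv_i^\top+\beta v_jv_j^\top)=\Phi\cdot\bigl((1+\alpha\Gamma_{ii})(1+\beta\Gamma_{jj})-\alpha\beta\,\Gamma_{ij}^2\bigr).
$$
Therefore $\Gamma_{jj}=\Phi^{-1}\partial\Phi/\partial\eta_j$ and
$\Gamma_{ij}^2=\Gamma_{ii}\Gamma_{jj}-\Phi^{-1}\partial^2\Phi/\partial\eta_i\partial\eta_j$.
By (\ref{derivs}), every entry of $\Gamma$ is at most $\sqrt{2N}\,s$ in modulus. Finally $A^{-1}=\overline V\,\Gamma V^*$, so $\|A^{-1}\|\le N\sqrt{2N}\,s\le N^2s$. Take $s=t/N^2$. \qed

The bound does not depend on $A_0$. This is what will allow an arbitrary signal.

\section{Rational Interpolation: Noisy Table}\label{Smain}

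\textbf{Problem 1.} Let
\begin{equation}
y_j=f_j+\sigma_j\eta_j,\qquad j\in\{1,\dots,N\},
\label{table}
\end{equation}
with given $f_j\in\mathbb C$ and $\sigma_j>0$, and with $\eta$ satisfying Assumption A. Describe the zeros $z_1,\dots,z_m$ of $q=\mathcal H_m/H_m$.

\medskip
Introduce the linear functionals
$$
L(h)=\sum_{j=1}^N\frac{y_jh(x_j)}{W'(x_j)},\qquad F(h)=\sum_{j=1}^N\frac{f_jh(x_j)}{W'(x_j)} .
$$
By Theorem~\ref{Tinv}, $H_m\ne0$ almost surely. Then $q$ is the only monic polynomial of degree $m$ with
\begin{equation}
L(qg)=0\quad\mbox{for all } g\in\Pp_{m-1}.
\label{orth}
\end{equation}
We shall also use Lagrange's identities
\begin{equation}
\sum_j\frac{h(x_j)}{W'(x_j)}=\mbox{coefficient of $x^{N-1}$ in $h$},\qquad
\sum_j\frac{h(x_j)}{W'(x_j)(z-x_j)}=\frac{h(z)}{W(z)}\qquad(h\in\Pp_{N-1}).
\label{lagr}
\end{equation}

\textbf{Remark 3.1.} Almost surely the $z_i$ are exactly the finite poles of the interpolant. By (\ref{orth}) and (\ref{lagr}), the polynomial $p$ that interpolates the values $y_jq(x_j)$ has degree at most $N-1-m$. The number $\mathcal H_m(x_j)$ is, up to sign, the determinant of the form $L((x-x_j)gu)$ on $\Pp_{m-1}$. By the Cauchy--Binet formula it is a nonzero polynomial in $\eta$, so $q(x_j)\ne0$. If $p$ and $q$ had a common zero $z_0$, then $q/(x-z_0)$ would lie in the kernel of the form $L(gu)$, which is nondegenerate.

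\medskip
We now construct the deterministic counterpart of $q$. For $h\in\Pp_m$ put
\begin{equation}
w_j=\frac{\sigma_j}{|W'(x_j)|},\qquad
\|h\|^2=\sum_jw_j|h(x_j)|^2,\qquad
[h]=\max_{g\in\Pp_{m-1},\ \|g\|=1}|F(hg)| ,
\label{norms}
\end{equation}
and $\|h\|_*^2=\|h\|^2+[h]^2$. The first term measures the response of $h$ to the noise. The second measures its failure to be the denominator for the noiseless table. Define
\begin{equation}
K(z)=\max_{\|h\|_*=1}|h(z)|,\qquad K(\infty)=\max_{\|h\|_*=1}|\lc h|,\qquad
\Psi(z)=\frac{K(z)}{K(\infty)} .
\label{Psi}
\end{equation}
In matrix terms, let $G_k=\bigl[\sum_jw_j\overline{x_j}^{\,a}x_j^b\bigr]_{a,b=0}^k$, and let $T=[F(x^{a+b})]$ be the $m\times(m+1)$ Hankel matrix of the noiseless table. Then
$$
\Psi(z)^2=\frac{vB^{-1}v^*}{(B^{-1})_{mm}},\qquad
B=G_m+T^*\,\overline{G}_{m-1}^{\,-1}\,T,\qquad v=(1,z,\dots,z^m).
$$
Thus $\Psi^2$ is a positive sum of squared moduli of polynomials, and $\Psi(z)\sim|z|^m$ at infinity. Consequently
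$$
\nu=\frac1{2\pi}\Delta\log\Psi
$$
is a positive measure of total mass $m$.

\begin{example}\label{Eone}
Find $\Psi$ when there is no signal and $m=1$, and when the noise tends to zero.
\end{example}

\textbf{Solution.} Let $f=0$ and $m=1$. Denote by $c$ and $v_0$ the mean and the variance of the nodes with weights proportional to $w_j$. The polynomials $1$ and $x-c$ are orthogonal, whence $\Psi(z)^2=|z-c|^2+v_0$. The measure $\nu$ has density $v_0/(\pi(|z-c|^2+v_0)^2)$.

Now let the noiseless table have $H_m\ne0$, and multiply all $\sigma_j$ by a factor tending to zero. The term $[h]^2$ then dominates unless $[h]=0$, that is, unless $h$ is proportional to the exact denominator. So $\Psi$ tends to the modulus of the exact monic denominator. \qed

The next theorem shows that $\Psi$ governs the poles at every noise level. Put
$$
d(z)=\min_j|z-x_j|,\qquad \rho(z)=\max_j|z-x_j|\big/d(z).
$$

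\begin{theorem}\label{Tmain}
Consider the table (\ref{table}) under Assumption A. For every $z$ other than a node and every $t\ge1$, with probability at least $1-3\kappa N^6/t$,
\begin{equation}
\frac{\Psi(z)}{6t^3\rho(z)}\le|q(z)|\le6t^3\Psi(z).
\label{twosided}
\end{equation}
Moreover,
\begin{equation}
\Ex\,\Bigl|\log\frac{|q(z)|}{\Psi(z)}\Bigr|\le30\log(\kappa N)+\log\rho(z).
\label{mean}
\end{equation}
\end{theorem}

\textbf{Proof.} Let $\mathcal E(z,t)$ be the event that $\max_j|\eta_j|\le t$ and that, for all $g\in\Pp_{m-1}$,
\begin{equation}
\|g\|\le t\max_{\|u\|=1}|L(gu)|,\qquad
\|g\|\le\frac t{d(z)}\max_{\|u\|=1}|L((x-z)gu)| ,
\label{event}
\end{equation}
where $u$ runs over $\Pp_{m-1}$. The first inequality is Theorem~\ref{Tinv} with $a_j=\sigma_j/W'(x_j)$. The second follows from that theorem with $a_j=\sigma_j(x_j-z)/W'(x_j)$, because then $\|\cdot\|_a^2\ge d(z)\|\cdot\|^2$. Together with (\ref{noisebound}), this shows that $\mathcal E(z,t)$ has probability at least $1-3\kappa N^6/t$. Assume that it holds.

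By the Cauchy--Schwarz inequality, $|(L-F)(hu)|\le t\|h\|\|u\|$. In view of (\ref{orth}), this gives
\begin{equation}
[q]\le t\|q\|,\qquad \|q\|_*\le2t\|q\|,\qquad
|L(hu)|\le2t\|h\|_*\|u\|\quad(h\in\Pp_m,\ u\in\Pp_{m-1}).
\label{cont}
\end{equation}

Take a monic $h\in\Pp_m$ with $\|h\|_*=1/K(\infty)$. Then $q-h\in\Pp_{m-1}$ and $L((q-h)u)=-L(hu)$. By (\ref{event}) and (\ref{cont}), $\|q-h\|\le2t^2\|h\|_*$. Hence $\|q\|\le3t^2\|h\|_*$ and
\begin{equation}
\|q\|_*\le6t^3/K(\infty).
\label{atinf}
\end{equation}
Since $|q(z)|\le K(z)\|q\|_*$, the upper bound in (\ref{twosided}) follows.

Next take $h\in\Pp_m$ with $h(z)=1$ and $\|h\|_*=1/K(z)$. Write $q-q(z)h=(x-z)g$ with $g\in\Pp_{m-1}$. Then $L((x-z)gu)=-q(z)L(hu)$, so $\|g\|\le2t^2|q(z)|\|h\|_*/d(z)$. It follows that
$\|q\|\le(1+2t^2\rho(z))|q(z)|\|h\|_*$, and therefore
\begin{equation}
|q(z)|\ge\frac{K(z)\|q\|_*}{6t^3\rho(z)} .
\label{atz}
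\end{equation}
Since $q$ is monic, $\|q\|_*\ge1/K(\infty)$. This gives the lower bound in (\ref{twosided}).

Let $t_*$ be the infimum of those $t\ge1$ for which $\mathcal E(z,t)$ holds. The probability bound gives
\begin{equation}
\Ex\log t_*\le1+\log(3\kappa N^6).
\label{tstar}
\end{equation}
So the left-hand side of (\ref{mean}) is at most $\log\rho(z)+\log162+3+3\log\kappa+18\log N$. It remains to note that $\log162+3<12\log2$. \qed

\begin{cor}\label{Ccount}
Let $\varphi\in C^2(\mathbb C)$ be supported in a disc of radius $r$, and let all nodes lie within distance $R\ge r$ of its centre. Under the conditions of Theorem~\ref{Tmain},
$$
\Ex\,\Bigl|\sum_{i=1}^m\varphi(z_i)-\int\varphi\,d\nu\Bigr|\le17\,r^2\max|\Delta\varphi|\cdot\log\frac{\kappa NR}r .
$$
\end{cor}

\textbf{Proof.} By Green's formula, the difference equals $\frac1{2\pi}\int\Delta\varphi\,\log(|q|/\Psi)$, integrated with respect to area. On the disc $\rho\le2R/d$. The set $\{d<re^{-s}\}$ has area at most $N\pi r^2e^{-2s}$. Hence the average of $\log\rho$ over the disc is at most
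\begin{equation}
\log\frac{2R}r+\int_0^\infty\min(1,Ne^{-2s})\,ds\le\log\frac Rr+3\log N .
\label{avg}
\end{equation}
Now apply (\ref{mean}) and Fubini's theorem. \qed

The quantity $r^2\max|\Delta\varphi|$ does not change when $\varphi$ is rescaled. So the law is local: it applies in small discs too, as long as they carry much more than $\log(\kappa NR/r)$ of the mass of $\nu$.

\section{Noisy Table: Non-Systematic Errors}\label{Snoise}

Denote by $K_0$ and $\Psi_0$ the functions (\ref{Psi}) for $f=0$. They are built from the norm $\|\cdot\|$ alone.

\begin{lemma}\label{Lreal}
Let $p_0,\dots,p_m$ be orthonormal polynomials for a positive measure on a real interval $J$ of length $\ell$. For $z\notin J$,
$$
\Bigl(\sum_{k<m}|p_k(z)|^2\Bigr)^{1/2}\le\frac{\ell\,|p_m(z)|}{2\dist(z,J)} .
$$
\end{lemma}

\textbf{Proof.} Let $\mathbf J$ be the $m\times m$ Jacobi matrix and $v=(p_0(z),\dots,p_{m-1}(z))^\top$. The three-term recurrence reads $(\mathbf J-z)v=-\alpha\,p_m(z)(0,\dots,0,1)^\top$. Here $\alpha$ is the inner product of $(x-c)p_{m-1}$ and $p_m$, with $c$ the midpoint of $J$, so $|\alpha|\le\ell/2$. The matrix $\mathbf J$ is real symmetric with spectrum in $J$. \qed

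\begin{theorem}\label{Tnoise}
Suppose that $|f_j-p(x_j)|\le M\sigma_j$ for all $j$, where $p=0$ or $\deg p\le N-1-2m$. Then
$(1+M)^{-1}\le\Psi/\Psi_0\le1+M$. The function $\Psi_0$ has the following properties.
\begin{itemize}
\item[(a)] Let the nodes lie in a real interval $J$ of length $\ell$, and let $\pi_m$ be the monic orthogonal polynomial of degree $m$ for the weights $w_j$. Then
$$|\pi_m(z)|\le\Psi_0(z)\le|\pi_m(z)|\bigl(1+\ell/\dist(z,J)\bigr)\quad\mbox{for } z\notin J .$$
\item[(b)] Let the nodes be arbitrary, $N=2m+1$, and all $\sigma_j$ equal. Then, off the nodes,
$$\frac{|W(z)|}{\max_j|z-x_j|}\le\Psi_0(z)^2\le\frac{|W(z)|}{\min_j|z-x_j|} .$$
\end{itemize}
\end{theorem}

\textbf{Proof.} If $h\in\Pp_m$ and $g\in\Pp_{m-1}$, then $\deg(phg)\le N-2$. By (\ref{lagr}), $p$ does not contribute to $F(hg)$. Hence $[h]\le M\|h\|$ and $\|h\|\le\|h\|_*\le(1+M)\|h\|$, which proves the first claim.

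(a) We have $K_0(z)^2=\sum_{k\le m}|p_k(z)|^2$ and $K_0(\infty)=|\lc p_m|$. Apply Lemma~\ref{Lreal}.

(b) We may take $\sigma_j=1$. For nonzero numbers $a_j$, the bilinear form $\sum_ja_jg(x_j)h(x_j)$ on $\Pp_m$ has norm exactly $1$ with respect to $\|\cdot\|_a$. Indeed, its norm is at most $1$. The vectors $(\sqrt{a_j}\,g(x_j))_j$ form a subspace of $\mathbb C^N$ of dimension $m+1>N/2$, which therefore contains a nonzero vector together with its complex conjugate. This pair attains the bound.

For $a_j=1/W'(x_j)$ the form equals $\lc g\cdot\lc h$ by (\ref{lagr}), so $K_0(\infty)=1$. For $a_j=1/(W'(x_j)(z-x_j))$ it equals $g(z)h(z)/W(z)$, so $\max|g(z)|^2/\|g\|_a^2=|W(z)|$. It remains to compare $\|g\|_a^2$ with $\|g\|^2$. \qed

By (b), in the diagonal case there is on average one pole for every two nodes, however the nodes are placed in the plane. Off the diagonal the poles need not follow the nodes.

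\begin{theorem}[Arctic circle]\label{Tarctic}
Let $x_j=(j-1)/(N-1)$, $|f_j|\le1$ and $\sigma_j=\varepsilon_N$, and let Assumption A hold. Suppose that $\log(1+1/\varepsilon_N)=o(N)$ and $m/N\to\beta\in(0,1)$. Then $N^{-1}\sum_i\delta_{z_i}$ converges weakly in probability to the measure on $[0,1]$ with density
$$
\begin{cases}
\dfrac1\pi\arccos\dfrac{1-2\beta}{2\sqrt{x(1-x)}}&\mbox{if } (x-\frac12)^2+(\beta-\frac12)^2<\frac14,\\[3mm]
0&\mbox{elsewhere, if }\beta<\frac12,\\
1&\mbox{elsewhere, if }\beta>\frac12 .
\end{cases}
$$
\end{theorem}

\textbf{Proof.} Use Theorem~\ref{Tnoise}(a) with $p=0$ and $M=1/\varepsilon_N$. Together with (\ref{mean}) and (\ref{avg}), it shows that the integral of $\Ex\,|\log|q/\pi_m||$ over any disc is $o(N)$. By Green's formula, the zeros of $q$ and of $\pi_m$ have the same limit distribution.

The weights $w_j$ are proportional to $\binom{N-1}{j-1}$, so the $\pi_k$ are rescaled Krawtchouk polynomials:
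$$
\pi_{k+1}=\Bigl(x-\frac12\Bigr)\pi_k-\frac{k(N-k)}{4(N-1)^2}\,\pi_{k-1}.
$$
Their zero distribution is known \cite{DS,KVA}. When the recurrence coefficients tend to continuous functions $b(s)$ and $a(s)^2$ of $s=k/N$, the limit is the integral over $s\in(0,\beta)$ of the arcsine laws on $[b(s)-2a(s),b(s)+2a(s)]$; see \cite{KVA}. Here $b=1/2$ and $4a^2=s(1-s)$, so the density is
$$
\frac1\pi\int_0^\beta\frac{ds}{\sqrt{x(1-x)-(s-\frac12)^2}},
$$
where the integrand is taken as zero if the radicand is negative. Integration gives the stated formula. Its total mass is $\beta$, so no mass escapes to infinity. \qed

\textbf{Remark 4.1.} The limit depends neither on the tabulated function nor on the law of the noise. Plot the poles of all the interpolants of one table against $m/N$. They fill the disc inscribed in the unit square, leave the two lower corners asymptotically empty, and are as dense as the nodes in the two upper corners. Krawtchouk polynomials produce the same circle for domino tilings of the Aztec diamond \cite{Joh}, from which we borrow the name.

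\section{Noisy Table: Systematic Errors}\label{Ssyst}

\textbf{Problem 2.} Let $f_j=p(x_j)+e_j$, where $\deg p\le N-1-2m$. Suppose that the non-random systematic errors $e_j$ vanish outside a set $S$ with $|S|\le m$. Which of them does $\mathcal H_m$ locate in the presence of noise?

\medskip
Without noise, and with $m$ equal to the number of errors, it locates all of them \cite{UB}. For $s\in S$ define two thresholds:
\begin{align*}
\theta_s^+&=|W'(x_s)|\,\min\{\|g\|^2:\ g\in\Pp_{m-1},\ g(x_s)=1,\ g(x_i)=0\mbox{ for }i\in S\setminus\{s\}\},\\
\theta_s^-&=|W'(x_s)|\,\min\{\|h\|^2:\ h\in\Pp_m,\ h(x_s)=1\}=|W'(x_s)|/K_0(x_s)^2 .
\end{align*}
Clearly $\theta_s^-\le\theta_s^+$. Let $\ell$ be the diameter of the set of nodes, and let $q_0$ be the polynomial $q$ for the same noise and $e=0$.

\begin{theorem}\label{Tsyst}
In the setting of Problem 2, let Assumption A hold and $t\ge1$.
\begin{itemize}
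\item[(a)] Let $s\in S$, and let $r>0$ be at most half the distance from $x_s$ to the other nodes. If $|e_s|\ge27t^4(\ell/r)^2\theta_s^+$, then with probability at least $1-3\kappa N^6/t$ the polynomial $q$ has a zero within distance $mr$ of $x_s$. The other errors may have any size.
\item[(b)] If $|e_s|\le\gamma\theta_s^-$ for all $s\in S$, then for every $z$ other than a node, with probability at least $1-4\kappa N^6/t$,
$$|q(z)/q_0(z)-1|\le6t^4\rho(z)|S|\gamma .$$
\end{itemize}
\end{theorem}

\textbf{Proof.} By (\ref{lagr}), $F(hg)=\sum_{i\in S}e_ih(x_i)g(x_i)/W'(x_i)$ for $h\in\Pp_m$ and $g\in\Pp_{m-1}$.

(a) Let $g$ be extremal for $\theta_s^+$. By the maximum principle there is a point $z$ with $|z-x_s|=r$ and $|g(z)|\ge1$. It is not random, and $\rho(z)\le3\ell/(2r)$. Assume that $\mathcal E(z,t)$ holds. By (\ref{cont}),
$$
\frac{|e_s||q(x_s)|}{|W'(x_s)|}=|F(qg)|\le t\|q\|\|g\| .
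$$
The polynomial $h=(x-x_s)g$ vanishes at all nodes of $S$. Hence $\|h\|_*=\|h\|\le\ell\|g\|$ and $K(z)\ge r/(\ell\|g\|)$. Now (\ref{atz}) gives
$|q(z)|\ge r^2\|q\|/(9t^3\ell^2\|g\|)$. Therefore
$$
\frac{|q(x_s)|}{|q(z)|}\le9t^4\frac{\ell^2}{r^2}\cdot\frac{\theta_s^+}{|e_s|}\le\frac13 .
$$
If all zeros of $q$ were farther than $mr$ from $x_s$, we would have $|q(z)/q(x_s)|<(1+1/m)^m<3$, a contradiction.

(b) Since $|h(x_s)|\le K_0(x_s)\|h\|$ on $\Pp_m$, the hypothesis gives $[h]\le|S|\gamma\|h\|$. Assume $\mathcal E(z,t)$ for the table with $e=0$, and the first inequality of (\ref{event}) for the given table. For $u\in\Pp_{m-1}$ we have $L((q-q_0)u)=-F(q_0u)$. Hence $\|q-q_0\|\le t|S|\gamma\|q_0\|$, and
$|q(z)-q_0(z)|\le t|S|\gamma K_0(z)\|q_0\|$. Divide by the lower bound (\ref{atz}) for $|q_0(z)|$. \qed

\begin{example}\label{Ethr}
Find the thresholds for $x_j=(j-1)/(N-1)$, $\sigma_j=\varepsilon$ and $m=o(N/\log N)$.
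\end{example}

\textbf{Solution.} Put $B_j=\binom{N-1}{j-1}$. Then $|W'(x_s)|\|h\|^2=\varepsilon B_s^{-1}\sum_jB_j|h(x_j)|^2$. The polynomial $\prod_{i\in S\setminus\{s\}}(x-x_i)/(x_s-x_i)$ is bounded by $N^m$ on $[0,1]$, so $\theta_s^+\le\varepsilon2^NN^{2m}/B_s$.

For the lower bound, take $m+1$ consecutive nodes including one where $B_j$ is largest. At each of them $B_j\ge2^{N-1}N^{-m-1}$. If $h(x_s)=1$, Lagrange's formula shows that $|h|\ge N^{-m-1}$ at one of them. Hence $\theta_s^-\ge\varepsilon2^{N-1}N^{-3m-3}/B_s$. By Stirling's formula, uniformly in $s$,
$$
\theta_s^\pm=\varepsilon\exp\bigl(NI(x_s)+o(N)\bigr),\qquad I(x)=\log2+x\log x+(1-x)\log(1-x).
$$
Fix $c>0$ and apply Theorem~\ref{Tsyst} with $t=e^{cN/40}$ and $r=e^{-2cN/5}$. An error with $|e_s|\ge\varepsilon e^{N(I(x_s)+c)}$ attracts a zero to within $e^{-cN/3}$, with probability tending to $1$. If all errors satisfy $|e_s|\le\varepsilon e^{N(I(x_s)-c)}$, then $q(z)/q_0(z)\to1$ in probability at every non-real $z$. \qed

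\textbf{Remark 5.1.} A locator of low order thus misses errors exponentially larger than the noise, unless they lie near the middle of the table. Raising the order helps. Consider a single error at $x_s$, for any nodes. Then $\sigma_s/\theta_s^+=w_s\sum_{k<m}|p_k(x_s)|^2$, with $p_k$ orthonormal for $\|\cdot\|$. These numbers lie in $[0,1]$, and their sum over $s$ is $m$. So $\theta_s^+\le2N\sigma_s/m$ for at least $m/2$ positions of the error.

\section{Pad\'e Approximation: Breakdown under Noise}\label{Spade}

We now let a signal with a branch cut compete with the noise. Write $g^*(x)=\overline{g(\overline x)}$. We call the table (\ref{table}) a \textbf{Markov table} if $\|g^*\|=\|g\|$ on $\Pp_m$ and
$$
F(h)=\int h\,d\mu\quad\mbox{for all } h\in\Pp_{2m-1},
$$
for some finite positive measure $\mu$ on the real line. A sign in front of the integral is immaterial, since $y$ may be replaced by $-y$.

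For instance, let $f_j=\int d\mu_0(s)/(x_j-s)$ with $\mu_0$ positive on an interval free of nodes. Let the nodes and noise levels be symmetric about the real axis, and let $2m\le N$. By (\ref{lagr}) this is a Markov table, with $d\mu=d\mu_0/|W|$.

Define $K_\mu$ and $\Psi_\mu$ by (\ref{Psi}), with $\|\cdot\|_*$ replaced by the norm
$$
\|h\|_\mu^2=\int|h|^2d\mu+\sum_jw_j|h(x_j)|^2 .
$$
The next theorem says that, as far as the poles are concerned, noise acts like a positive measure added at the nodes.

\begin{theorem}\label{Tmarkov}
Consider a Markov table under Assumption A, with the nodes and the support of $\mu$ in the closed unit disc. Let $\delta=\min(1,|\mathrm{Im}\,z|,d(z))>0$, $t\ge1$ and $X=t(1+|z|)/\delta$. On the event $\mathcal E(z,t)$, and hence with probability at least $1-3\kappa N^6/t$,
$$
\frac1{15X^7}\le\frac{|q(z)|}{\Psi_\mu(z)}\le15X^7 .
$$
\end{theorem}

\textbf{Proof.} Let $A(g,u)$ be either of the forms $L(gu)$ and $L((x-z)gu)$ on $\Pp_{m-1}$. We first show that
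\begin{equation}
\|g\|_\mu\le7X^5\max_{\|u\|_\mu=1}|A(g,u)| .
\label{invmu}
\end{equation}
Let $A^F$ be the same form with $F$ in place of $L$. Then $|(A-A^F)(g,u)|\le X\|g\|\|u\|$. There is $\omega\in\{1,i,-i\}$ such that
$\mathrm{Re}\,\omega A^F(g,g^*)\ge\delta\int|g|^2d\mu$ for all $g$. Define the bilinear form
$$
C(g,u)=\omega A^F(g,u)+\sum_jw_jg(x_j)\overline{u^*(x_j)} .
$$
It satisfies $\mathrm{Re}\,C(g,g^*)\ge\delta\|g\|_\mu^2$, and $\|g^*\|_\mu=\|g\|_\mu$. Hence $C$ is nondegenerate and
\begin{equation}
\|g\|_\mu\le X\max_{\|u\|_\mu=1}|C(g,u)|,\qquad |(C-\omega A)(g,u)|\le2X\|g\|\|u\| .
\label{coerc}
\end{equation}
Normalize $g$ so that the maximum in (\ref{invmu}) equals $1$, and define $g_0$ by $C(g_0,\cdot)=\omega A(g,\cdot)$. Then $\|g_0\|_\mu\le X$ and
$\omega A(g-g_0,\cdot)=(C-\omega A)(g_0,\cdot)$. By (\ref{event}) and (\ref{coerc}), $\|g-g_0\|\le2X^3$, so $\|g\|\le3X^3$. Therefore $|C(g,u)|\le(1+6X^4)\|u\|_\mu$, and (\ref{coerc}) yields (\ref{invmu}).

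We also have $|L(hu)|\le2X\|h\|_\mu\|u\|_\mu$ for $h\in\Pp_m$, $u\in\Pp_{m-1}$, and $\|(x-z)g\|_\mu\le X\|g\|_\mu$. For a monic $h\in\Pp_m$, (\ref{orth}) and (\ref{invmu}) give $\|q-h\|_\mu\le14X^6\|h\|_\mu$. For $h\in\Pp_m$ with $h(z)=1$, they give $\|q-q(z)h\|_\mu\le14X^7|q(z)|\|h\|_\mu$. Choosing the extremal $h$ in each case, we get
$$
\frac1{K_\mu(\infty)}\le\|q\|_\mu\le\frac{15X^6}{K_\mu(\infty)},\qquad
\frac{|q(z)|}{K_\mu(z)}\le\|q\|_\mu\le\frac{15X^7|q(z)|}{K_\mu(z)} .
$$
The claim follows. \qed

\textbf{Problem 3.} Let $\mu$ be a finite positive measure supported on an interval $E\subset[-1,1]$, whose density is positive almost everywhere on $E$. Let
\begin{equation}
c_k=\int x^k\,d\mu+\varepsilon_m\xi_k,\qquad k\in\{0,\dots,2m-1\},
\label{moments}
\end{equation}
with $\xi_k$ as in Assumption A. Describe the zeros $z_i$ of $\mathcal H_m(x;\{c\})$. They are the poles of the $m$th Pad\'e approximant at infinity to $\sum c_kz^{-k-1}$.

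\medskip
Let $\T$ be the unit circle and $g_E$ the Green function of $\mathbb C\setminus E$ with pole at infinity. For $\lambda>0$ define a field $\chi$ on $\Sigma=E\cup\T$ by $\chi=0$ on $E$ and $\chi=\lambda/2$ on $\T\setminus E$. Let $\nu_\lambda$ be the probability measure on $\Sigma$ that minimizes
$$
\iint\log\frac1{|x-s|}\,d\nu(x)\,d\nu(s)+2\int\chi\,d\nu ,
$$
and put $P(z)=\int\log|z-s|\,d\nu_\lambda(s)$. The field is lower semicontinuous, so the following facts from \cite[Chapters I and III]{ST} apply.
\begin{itemize}
\item[(i)] There is a constant $c_\lambda$ such that $P+c_\lambda\le\chi$ on $\Sigma$ outside a set of capacity zero, and $P+c_\lambda\ge\chi$ on the support of $\nu_\lambda$. Among probability measures of finite energy on $\Sigma$, these inequalities characterize $\nu_\lambda$.
\item[(ii)] If $h\in\Pp_m$ and $|h|\le e^{m\chi}$ on $\Sigma$, then $|h|\le e^{m(P+c_\lambda)}$ in $\mathbb C$.
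\item[(iii)] The monic weighted Fekete polynomials $\Phi_m$ have their zeros in $\Sigma$, with limit distribution $\nu_\lambda$, and $\max_\Sigma|\Phi_m|e^{-m\chi}=e^{-mc_\lambda+o(m)}$.
\end{itemize}
We also use the Erd\H os--Tur\'an criterion \cite[Sections 3.2 and 4.1]{StT}. Under our condition on $\mu$, uniformly in $h\in\Pp_m$,
\begin{equation}
\max_E|h|^2\le e^{o(m)}\int|h|^2d\mu .
\label{BM}
\end{equation}

\begin{theorem}\label{Tbreak}
In the setting of Problem 3, let $m^{-1}\log(1/\varepsilon_m)\to\lambda\in(0,\infty)$. Then $m^{-1}\sum_i\delta_{z_i}\to\nu_\lambda$ weakly in probability. Put $\lambda_c=2\max_\T g_E$.
\begin{itemize}
\item[(a)] If $\lambda\ge\lambda_c$, then $\nu_\lambda$ is the arcsine law on $E$. If $\lambda>\lambda_c$, then with probability tending to $1$ all the poles lie within $e^{-m(\lambda-\lambda_c+o(1))}$ of $E$.
\item[(b)] If $\lambda<\lambda_c$, then $\nu_\lambda(\T\setminus E)>0$, and this part of $\nu_\lambda$ lies in $\{x\in\T:\ g_E(x)\ge\lambda/2\}$.
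\end{itemize}
\end{theorem}

\textbf{Proof.} Take $N=2m$, the $N$th roots of unity as nodes, and $y_j=\sum_kc_kx_j^{-k-1}$. Since $W'(x_j)=N/x_j$, we get $\tau_k=c_k$ for $k<N$. This is a Markov table with $\sigma_j=\varepsilon_m\sqrt N$ and the unitary matrix $U=[x_j^{-k-1}/\sqrt N]$. On $\Pp_m$ the quantity $\|h\|^2$ equals $\varepsilon_m\sqrt N$ times the mean of $|h|^2$ over $\T$. That mean lies between $\max_\T|h|^2/(m+1)$ and $\max_\T|h|^2$. Together with (\ref{BM}), this gives
$$
\|h\|_\mu=e^{o(m)}\max_\Sigma|h|e^{-m\chi}\quad\mbox{uniformly in } h\in\Pp_m .
$$
By (ii) and (iii), $K_\mu(\infty)=e^{mc_\lambda+o(m)}$ and, uniformly in $z$,
$$
m^{-1}\log|\Phi_m(z)|-o(1)\le m^{-1}\log\Psi_\mu(z)\le P(z)+o(1).
$$
By (iii), the left-hand side tends to $P$ in $L^1_{\rm loc}(\mathbb C)$. Hence so does $m^{-1}\log\Psi_\mu$. By Theorem~\ref{Tmarkov}, (\ref{tstar}) and the area estimate used in (\ref{avg}), the integral of $\Ex\,|\log(|q|/\Psi_\mu)|$ over any fixed disc is $O(\log m)$. Green's formula now gives the convergence to $\nu_\lambda$.

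(a) If $\lambda\ge\lambda_c$, then $g_E\le\chi$ on $\Sigma$ and $g_E=\chi$ on $E$. So the arcsine law satisfies (i).

Let $\lambda>\lambda_c$ and write $\|\cdot\|_2$ for the norm of $L^2(\mu)$. The Bernstein--Walsh inequality $|h|\le e^{mg_E}\max_E|h|$ and (\ref{BM}) show that $N^2\|h\|^2\le\gamma\|h\|_2^2$ on $\Pp_m$, with $\gamma=e^{-m(\lambda-\lambda_c+o(1))}$. By (\ref{noisebound}), $\max|\eta_j|\le N^2$ with probability tending to $1$. Let $\pi$ be the monic orthogonal polynomial of degree $m$ for $\mu$, and $u=q-\pi$. From $L(qu^*)=0$ we obtain
$$
\|u\|_2^2=F(qu^*)=(F-L)(qu^*)\le\gamma\|q\|_2\|u\|_2 .
$$
Thus $\|u\|_2\le2\gamma\|\pi\|_2$ for large $m$. Expand $u$ in the orthonormal polynomials of $\mu$ and use Lemma~\ref{Lreal}. This gives $|u(z)|\le2\gamma|\pi(z)|/\dist(z,E)$. So $q$ has no zeros farther than $2\gamma$ from $E$.

(b) Suppose that $\nu_\lambda(\T\setminus E)=0$. Then $\nu_\lambda$ minimizes the unweighted energy on $E$, so it is the arcsine law and $P+c_\lambda=g_E$. But $g_E>\lambda/2$ on an arc of $\T$, contrary to (i).

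Finally, apply the Bernstein--Walsh inequality to $\Phi_m$ and let $m\to\infty$. This gives $P+c_\lambda\le g_E$ off $\Sigma$, and hence everywhere, because both sides are subharmonic and $\Sigma$ has zero area. By (i), $g_E\ge\lambda/2$ on the support of $\nu_\lambda$ outside $E$. \qed

\begin{example}
Find the order at which spurious poles appear in the $[m/m]$ Pad\'e approximants to $(1+\omega)^\alpha$ at $\omega=0$. Here $0<|\alpha|<1$, and the Taylor coefficients carry independent errors uniform on $[-\varepsilon,\varepsilon]$.
\end{example}

\textbf{Solution.} Put $z=1/\omega$. The beta integral gives
$$
\binom\alpha{k+1}=\frac{\sin\pi\alpha}\pi\int_{-1}^0x^k\Bigl(\frac{1+x}{-x}\Bigr)^\alpha dx .
$$
Up to sign this is (\ref{moments}) with $E=[-1,0]$. The level curves of $g_E$ are ellipses with foci $-1$ and $0$. So the maximum of $g_E$ on $\T$ is attained only at $z=1$, and it equals $\log(3+2\sqrt2)$. The critical order is
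$$
m_c=\frac{\log(1/\varepsilon)}{4\log(1+\sqrt2)} .
$$
Let $\varepsilon\to0$ with $m/m_c$ tending to a positive finite limit. If the limit is less than $1$, all poles approach the cut, with probability tending to $1$. If it is greater than $1$, a positive fraction of them accumulates on an arc of the unit circle about $\omega=1$, and this arc shrinks to that point as the limit decreases to $1$. The value of $m_c$ is the one in formula (18) of \cite{CDM}, and the arc is the one seen in their Figure~1. \qed

\section{Conclusions}

Under Assumption A, the zeros of every Hankel polynomial of a noisy table follow one deterministic measure, with a logarithmic error that does not depend on the data. Two facts lie behind this. A noisy Hankel matrix has a polynomially bounded inverse in the norm set by the noise. Consequently Jacobi's denominator nearly solves a least squares problem, and the Christoffel function of that problem locates its zeros.

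Several questions remain. Assumption A excludes errors with atoms, such as rounding to a lattice. Corollary~\ref{Ccount} does not resolve groups of fewer than about $\log N$ poles. For general nodes and many systematic errors, the two thresholds of Section~\ref{Ssyst} need not be close. Finally, Theorem~\ref{Tmain} applies to a function with arbitrary branch points, but we have found the limit of $\Psi$ under exponentially small noise only in the Markov case. What is this limit when the cuts are free to move in response to the noise?

\end{document}
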